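# A SHORT PROOF OF ASYMPTOTIC NORMALITY IN SMOOTH VARYING INDEX MODELS WITH BOUNDED COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Zhu and Ma (2019) state that the weighted profile least squares estimate in a multivariate adaptive varying index model is root-$n$ consistent and asymptotically normal. We show that their statement needs two corrections. The covariance formula can fail when the two groups of covariates are dependent, and root-$n$ consistency can fail for a single index in part of the stated bandwidth range. We then give a short, self-contained proof of a corrected theorem. It covers any number of responses and indices, any positive definite weight, nonnegative Lipschitz kernels and responses with three moments, without trimming. Its conditions go beyond the printed ones. They include bounded covariates, a regular design, smooth coefficient functions, and either a local search or an identification condition. Higher order kernels are replaced by local polynomials. The main step is a bounded differences argument for the bias and variance terms of the criterion.

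KEY WORDS: asymptotic normality; bounded differences; coupling; profile least squares; sufficient dimension reduction.

## 1. INTRODUCTION

Index models let a regression function be nonlinear in many covariates while requiring smoothing in only a few dimensions. Let $y\in\mathbb R^r$ be a response, and let $x\in\mathbb R^p$ and $z=(Z_1,\dots,Z_q)^T$ be covariates. To describe interactions between $x$ and $z$, Fan, Zhu and Ma (2019), FZM for short, introduced the model
$$E(y\mid x,z)=\sum_{k=1}^q m_k(\beta_0^Tx)Z_k,\tag{1.1}$$
where $\beta_0$ is a $p\times d$ matrix and the functions $m_k$ are unknown. Their inference rests on their Theorem 1, which asserts asymptotic normality of a profile least squares estimate of $\beta_0$ under conditions (C1)–(C4). We refer throughout to their accepted manuscript.

Such theorems are difficult because the smoother moves with $\beta$. For the single index model, Ichimura (1993) controlled the kernel estimate and its derivatives in $\beta$. Härdle, Hall and Ichimura (1993) instead expanded the criterion within $O(n^{-1/2})$ of the truth. For (1.1) with $r=d=1$, Xia and Li (1999) and Xue and Wang (2012) also worked in such a neighborhood. The latter used an estimating equation, trimming, sixth moments and an empirical process indexed by functions. Lu, Tjøstheim and Yao (2007) removed the localization by empirical process theory, and Ma and Song (2015) treated a related model with splines.

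In this article we expand the criterion, as Härdle, Hall and Ichimura did, and treat its hardest term without computing it. That term collects the squared bias and the variance of the smoother. It is a fixed function of the points $(\beta^Tx_i,z_i)$, and replacing one point changes it by $o(n^{-1/2})$. It therefore concentrates, and a coupling shows that its mean barely depends on $\beta$. The other terms are handled by matrix norm bounds and two maximal inequalities.

The proof needs no derivative of the smoother, no rate for estimated slopes, no U-statistic projection, no entropy bound and no truncation. This is the sense in which it is simpler than the arguments known to us. FZM's own proof is in an online supplement that we have not seen.

Several ingredients are borrowed. Combining the extension of McShane (1934) with the inequality of McDiarmid (1989) follows Combes (2015). Symmetrization and decoupling are standard (de la Peña and Giné, 1999), as is the passage from a quadratic expansion to a limit law (Sherman, 1993). For $r=d=1$, the projected matrix in our covariance appears in equation (2.6) of Xue and Wang (2012). We have not seen the argument of Lemma 2 applied to a profile criterion before.

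FZM's theorem cannot be proved as printed, because it is false. We prove a corrected version under the conditions of Section 2, which include bounded covariates and more smoothness than (C1). Section 3 gives the counterexample, and Section 4 records what is left open. The proofs are in the Supplement that follows.

## 2. METHODOLOGY DEVELOPMENT

We observe $n$ independent copies of $(x,z,y)$. As in FZM, write $\beta=(I_d,\beta_{-d}^T)^T$, and let $x_{-d}$ contain the last $p-d$ entries of $x$. Put
$$\theta=\mathrm{vec}(\beta_{-d}-\beta_{0,-d}),\qquad U_\theta=\beta^Tx,\qquad U=U_0,\qquad \varepsilon=y-E(y\mid x,z).$$
The true parameter is thus $\theta=0$.

Fix an integer $s\ge2$, and let $P(v)$ list the monomials of degree less than $s$ in $v\in\mathbb R^d$. At a point $u$, regress $y_j$ on $P\{(U_{\theta j}-u)/h\}\otimes z_j$ with weights $K\{(U_{\theta j}-u)/h\}$. Let $\widehat m_k(u,\theta)$ be the coefficient of the regressor $Z_{jk}$. For a symmetric positive definite $W$, the estimate $\widehat\theta$ minimizes
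$$Q_W(\theta)=\sum_{i=1}^n e_i(\theta)^TWe_i(\theta),\qquad e_i(\theta)=y_i-\sum_k\widehat m_k(U_{\theta i},\theta)Z_{ik},$$
over a set $\Theta_n$. For $s=2$ these are exactly FZM's smoother (2.1) and criterion (2.2).

Let $m_k^{(1)}$ be the $r\times d$ derivative of $m_k$, and let $\Omega(U)=E(zz^T\mid U)$. Define
$$G=\sum_k m_k^{(1)}(U)^TZ_k\otimes x_{-d},\qquad \Gamma_k(U)=\sum_l\{\Omega(U)^{-1}\}_{kl}E(GZ_l\mid U),$$
$$\widetilde G=G-\sum_k\Gamma_k(U)Z_k,\qquad A_W=E(\widetilde GW\widetilde G^T),\qquad B_W=E(\widetilde GW\Sigma W\widetilde G^T),$$
where $\Sigma=\mathrm{cov}(\varepsilon)$. By construction,
$$E(\widetilde GZ_k\mid U)=0,\qquad k=1,\dots,q.\tag{2.1}$$

Our conditions are as follows. Here and below, $c$ and $C$ are positive constants that may change between occurrences.

(A1) (*The Design*) The covariates $x$ and $z$ are bounded. The support of $U$ is convex. On it, the density of $U$ and the eigenvalues of $\Omega$ are bounded away from zero and infinity.

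(A2) (*The Kernel*) $K$ is nonnegative, Lipschitz and compactly supported, with $K(0)>0$.

(A3) (*The Bandwidth*) $h\asymp n^{-\delta}$, where $1/(4s)<\delta<1/(2d)$. If $d=1$, then also $\delta<1/3$.

(A4) (*The Moments*) $E|y|^3<\infty$, $\mathrm{cov}(\varepsilon\mid x,z)=\Sigma$, and $E(\widetilde G\widetilde G^T)$ is positive definite.

(A5) (*The Smoothness*) The $m_k$ and $\Gamma_k$ extend to $s$ times continuously differentiable functions on $\mathbb R^d$. The total variation distance between the laws of $(U_\theta,z)$ and $(U,z)$ is at most $C|\theta|$.

(A6) (*The Search Set*) One of the following holds.

- (a) $\Theta_n=\{|\theta|\le\tau_n\}$, where $n^{1/2}\tau_n\to\infty$ and $\tau_n/h\to0$.
- (b) $\Theta_n=\Theta$ is a fixed compact neighborhood of $0$. Condition (A1) holds with $U_\theta$ in place of $U$, uniformly on $\Theta$. For all $\theta\in\Theta$ and all bounded measurable $F_k$,
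$$E\Big|\sum_k\{m_k(U)-F_k(U_\theta)\}Z_k\Big|^2\ge c|\theta|^2.$$

The third moment is the weakest moment of $y$ that (C4) allows, and the range in (A3) is that of (C3) when $d\ge2$. Invertibility, a constant error covariance and a search set on which $\beta_0$ is identified are left implicit by FZM.

Bounded covariates, convex support, positivity of the kernel and (A5) are additions. The $s$ derivatives in (A5) give the bias of order $h^s$ that underlies the lower limit in (C3). The total variation bound holds, for example, if the conditional densities of $U$ given $(x_{-d},z)$ have uniformly bounded variation, since $U_\theta$ is conditionally a translate of $U$.

For $s>2$, FZM keep the local linear fit and use a kernel of order $s$. Such a kernel has second moment zero, so the limiting local design matrix is singular at interior points. We raise the degree of the fit instead.

**Theorem 1.** *Assume (A1)–(A6). Let $\widehat\theta$ be computed with $W$, or with a symmetric $\widehat W$ that converges to $W$ in probability. Then*
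$$n^{1/2}\widehat\theta=A_W^{-1}n^{-1/2}\sum_{i=1}^n\widetilde G_iW\varepsilon_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,A_W^{-1}B_WA_W^{-1}).$$
*The matrices $A_W$ and $B_W$ equal those of FZM if*
$$E(x_{-d}Z_kZ_l\mid U)=E(x_{-d}\mid U)\,E(Z_kZ_l\mid U)\quad\text{for all }k,l.\tag{2.2}$$

Condition (2.2) holds when $x$ and $z$ are independent given $U$. In particular, it holds in FZM's simulations.

## 3. AN ANALYTICAL STUDY

One model shows that both corrections are needed. Take $r=q=d=1$ and $p=2$. Let $X_1$, $(X_2,Z)$ and $\varepsilon$ be independent, with $X_1$ uniform on $[0,1]$ and $\varepsilon$ standard normal. Let $X_2$ and $Z$ take the values $0$ and $1$, with
$$\mathrm{pr}(X_2=1)=\tfrac12,\qquad \mathrm{pr}(Z=1\mid X_2=0)=\tfrac15,\qquad \mathrm{pr}(Z=1\mid X_2=1)=\tfrac45.$$
Set $y=X_1Z+\varepsilon$, so that $\beta_0=(1,0)^T$ and $m_1(u)=u$. Use the local linear fit with the Epanechnikov kernel, $h=n^{-\delta}$ and $\Theta=[-1/2,1/2]$.

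Conditions (C1)–(C4) hold for $1/8<\delta<1/2$. FZM's formula gives the limiting variance $1/E\{Z(X_2-1/2)^2\}=8$.

**Theorem 2.** *In this model:*

*(i) if $1/8<\delta<1/3$, then $n^{1/2}\widehat\theta\xrightarrow{d}\mathcal N(0,25/2)$;*

*(ii) if $1/3<\delta<1/2$, then $n^{1/2}\widehat\theta$ is not bounded in probability.*

In case (i), a nominal 95% interval based on the variance $8$ has limiting coverage of about 88%.

## 4. CONCLUDING REMARKS

The proof explains the range $1/(4s)<\delta<1/(2d)$. One observation changes the bias and variance terms of the criterion by $O\{h^{2s}+(nh^d)^{-1}\}$, and this is $o(n^{-1/2})$ exactly on that range.

Theorem 2 shows that the covariance formula and the bandwidth range for $d=1$ had to change. We do not claim that our other added conditions are necessary. We leave open unbounded covariates, merely Lipschitz coefficient functions, local linear fits with higher order kernels, and the endpoint $d=1$, $\delta=1/3$.

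## SUPPLEMENT: TECHNICAL DETAILS

### S1. Notation and Standard Inequalities

Put $N=nh^d$ and $\rho=h^s+(\log n/N)^{1/2}$. The inequalities $1/(4s)<\delta<1/(2d)$ give
$$\rho^2(n\log n)^{1/2}\to0,\qquad (n\log n)^{1/2}=o(N)=o(nh).\tag{S.1}$$
Fix a grid $\mathcal G\subset\Theta_n$ of at most $n^C$ points that contains $0$ and comes within $n^{-2}$ of every point of $\Theta_n$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. For an $n\times n$ matrix $H$, define
$$\|H\|=\max\Big\{N|H|_\infty,\ \max_i\sum_j|H_{ij}|,\ \max_j\sum_i|H_{ij}|\Big\}.$$
This norm is submultiplicative and invariant under transposition. It dominates the operator norms for $|\cdot|$ and $|\cdot|_\infty$.

We use three classical inequalities.

- *Bernstein.* A sum of independent centered terms, bounded by $C$ and with total variance $v$, exceeds $\lambda$ in modulus with probability at most $2\exp\{-\lambda^2/(2v+C\lambda)\}$.
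- *McDiarmid.* Suppose a function of $n$ independent variables changes by at most $\gamma$ when one of them is replaced. Then it deviates from its mean by more than $\lambda$ with probability at most $2\exp\{-2\lambda^2/(n\gamma^2)\}$.
- *Khintchine.* For independent random signs and $\ell\ge2$, the $L^\ell$ norm of $\sum_i\pm a_i$ is at most $\ell^{1/2}|a|$.

Let the $\xi_i$ be independent and integrable, and take maxima over at most $n^C$ fixed vectors $a$ or matrices $H$. Then
$$E\max_a\Big|\sum_ia_i(\xi_i-E\xi_i)\Big|\le C(\log n)^{1/2}\,E\max_a\Big(\sum_ia_i^2\xi_i^2\Big)^{1/2},\tag{S.2}$$
and, if the $\xi_i$ are centered,
$$E\max_H\Big|\sum_{i\ne j}H_{ij}\xi_i\xi_j\Big|\le C\log n\ E\max_H\Big(\sum_{i,j}H_{ij}^2\xi_i^2\xi_j^2\Big)^{1/2}.\tag{S.3}$$
For (S.2), insert random signs at the cost of a factor $2$, condition on the $\xi_i$, and use Khintchine's inequality with $\ell=\log n$. The maximum costs a factor $(n^C)^{1/\ell}=e^C$. For (S.3), the sum is four times the average of $\sum_{i\in J,\,j\notin J}H_{ij}\xi_i\xi_j$ over all subsets $J$. Insert signs in each of the two independent blocks, and apply Khintchine's inequality twice, with Minkowski's inequality in between.

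### S2. The Smoother Matrix

Until Step 2 of Section S4 we take $r=1$ and $W=1$. Write $m=(m_1,\dots,m_q)^T$ and $\sigma^2=\Sigma$. Let $Y$ and $\varepsilon$ be the $n$-vectors of responses and errors, and let $\widetilde g$ be the matrix with rows $\widetilde G_i^T$.

Fix a closed ball containing all possible values of $(U_\theta,z)$. A *configuration* is a list $\omega=(u_i,z_i)_{i\le n}$ of points in this ball. The observed configuration at $\theta$ is $\omega_\theta=(U_{\theta i},z_i)_{i\le n}$. With $K_{ij}=K\{(u_j-u_i)/h\}$ and $\phi_{ij}=P\{(u_j-u_i)/h\}\otimes z_j$, set
$$D_i=N^{-1}\sum_jK_{ij}\phi_{ij}\phi_{ij}^T,\qquad S_{ij}=N^{-1}K_{ij}\phi_{ii}^TD_i^{-1}\phi_{ij},\qquad T=I-S.$$
A subscript $\theta$ means evaluation at $\omega_\theta$. Thus $Q(\theta)=|T_\theta Y|^2$.

Let $\mu=\{z_i^Tm(u_i)\}_{i\le n}$ and $b=T\mu$. Let $R(u,v)$ be $m(v)$ minus its Taylor polynomial of degree $s-1$ about $u$. The fit reproduces polynomials, so
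$$b_i=-\sum_jS_{ij}z_j^TR(u_i,u_j).\tag{S.4}$$

Call a function $w(u,v)$, possibly matrix valued, a *window* if it is bounded by $C$, has Lipschitz constant $C/h$, and vanishes for $|u-v|>Ch$. The kernel times a monomial in $(v-u)/h$ is a window. A window times an entry of $h^{-s}R$ is again a window, because $R=O(|u-v|^s)$ and its gradient is $O(|u-v|^{s-1})$.

Call $\omega$ *regular* if every $D_i\ge c_0I$ and every open ball of radius $h$ contains at most $C_0N$ of the $u_j$. In that case $S_{ij}=O(1/N)$, and each row and column of $(K_{ij})$ has $O(N)$ nonzero entries.

Suppose $\omega_\theta$ and $\omega_{\theta'}$ are regular. Passing from one to the other changes each value of a window by $O(|\theta-\theta'|/h)$. The same is then true of each $D_i$ and $D_i^{-1}$. Hence
$$\|S_\theta\|+h^{-s}|b_\theta|_\infty\le C,\qquad \|S_\theta-S_{\theta'}\|+h^{-s}|b_\theta-b_{\theta'}|_\infty\le C|\theta-\theta'|/h.\tag{S.5}$$

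### S3. Three Lemmas

**Lemma 1.** *For suitable $c_0$ and $C_0$, with probability tending to one, $\omega_\theta$ is regular for all $\theta\in\Theta_n$, and*
$$|S_0\widetilde g|_\infty+|S_0^T\widetilde g|_\infty\le C\rho,\qquad |b_0^T\widetilde g|\le Cn\rho^2.\tag{S.6}$$

*Proof.* Let $\mathcal G'=\{0\}$ under (A6)(a), and $\mathcal G'=\mathcal G$ under (A6)(b). Take nonrandom windows $w_\theta$ and uniformly bounded variables $\xi_\theta=\xi_\theta(x,z)$. With probability tending to one,
$$N^{-1}\sum_jw_\theta(u,U_{\theta j})\xi_{\theta j}=h^{-d}E\{w_\theta(u,U_\theta)\xi_\theta\}+O(\rho)\tag{S.7}$$
uniformly in $u$ and in $\theta\in\mathcal G'$. Indeed, the summands are bounded and have total variance $O(N)$. Apply Bernstein's inequality with $\lambda=C(N\log n)^{1/2}$, take a union bound over $\mathcal G'$ and an $n^{-2}$-grid of values of $u$, and extend by Lipschitz continuity. The leading term in (S.7) is bounded and has Lipschitz constant $C/h$ in $u$.

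The choice $w=(2-|u-v|/h)_+$ bounds the counts in balls. Let $\mathcal U_\theta$ be the support of $U_\theta$. By (S.7) and (A1), $D_{\theta i}=\bar D_\theta(U_{\theta i})+O(\rho)$ for a nonrandom $\bar D_\theta$ satisfying
$$\bar D_\theta(u)\ge c\int_{u+hv\in\mathcal U_\theta}K(v)P(v)P(v)^T\,dv\otimes I_q.$$
The set $\mathcal U_\theta$ is convex and bounded, and its volume is bounded below. It therefore contains a ball of fixed radius. For $u\in\mathcal U_\theta$ and a small fixed $\eta$, the domain of integration contains $\eta(\mathcal U_\theta-u)$, on which $K\ge K(0)/2$. No nonzero polynomial vanishes on a ball, so compactness gives $\bar D_\theta(u)\ge cI$.

This proves regularity on $\mathcal G'$. Moving every $u_i$ by $o(h)$ changes $D_i$ by $o(1)$ and multiplies the bound on the counts by at most a constant. After adjusting $c_0$ and $C_0$, regularity therefore holds on all of $\Theta_n$.

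Replacing $D_{\theta i}$ by $\bar D_\theta(U_{\theta i})$ gives, for $\theta\in\mathcal G'$,
$$S_{\theta,ij}=N^{-1}\{z_i^Tw_\theta(U_{\theta i},U_{\theta j})z_j+O(\rho K_{ij})\},\tag{S.8}$$
where $w_\theta$ is a nonrandom window on $\mathcal U_\theta^2$. By (2.1), the expectation in (S.7) vanishes for every window when $\theta=0$ and $\xi$ is an entry of $\widetilde Gz^T$. The windows $w_0(u,v)$ and $w_0(v,u)$ now give the first bound in (S.6). The window $w_0(v,u)\otimes h^{-s}R(v,u)$ gives
$$\max_j\Big|\sum_i\widetilde G_iS_{0,ij}z_j^TR(U_i,U_j)\Big|\le Ch^s\rho.$$
Summing over $j$ and using (S.4) gives the second bound. $\square$

We work on the event of Lemma 1 from now on. The next lemma is the main step.

**Lemma 2.** *Let $\Phi(\omega)=|b|^2+\sigma^2\mathrm{tr}(T^TT)$. Uniformly on $\mathcal G$,*
$$\Phi(\omega_\theta)-\Phi(\omega_0)=o_p(1+n^{1/2}|\theta|).$$

*Proof.* Write $\Phi=n\sigma^2+\sum_i\varphi_i$, where
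$$\varphi_i=b_i^2+\sigma^2\Big(\sum_jS_{ij}^2-2S_{ii}\Big).$$
On a regular configuration, $|\varphi_i|\le C(h^{2s}+1/N)\le C\rho^2$.

Let two regular configurations $\omega$ and $\omega'$ differ on the index set $J$. For $i\notin J$, let $n_i$ count the $j\in J$ with $K_{ij}\ne0$ in either configuration. Regularity gives $\sum_{i\notin J}n_i\le CN|J|$.

For $i\notin J$, the matrices $D_i$ and $D_i^{-1}$ change by $O(n_i/N)$. Row $i$ of $S$ has at most $n_i$ nonzero entries with $j\in J$, each of size $O(1/N)$. Its other $O(N)$ nonzero entries, including $S_{ii}$, each change by $O(n_i/N^2)$. By (S.4), $b_i$ changes by $O(h^sn_i/N)$, and hence $\varphi_i$ changes by $O(\rho^2n_i/N)$. Summing, and using $|\varphi_i|\le C\rho^2$ for $i\in J$, we obtain
$$|\Phi(\omega)-\Phi(\omega')|\le C_1\rho^2|J|.$$

Extend $\Phi$ to all configurations by
$$\bar\Phi(\omega)=\min_{\omega'\text{ regular}}\big[\Phi(\omega')+C_1\rho^2\,\#\{i:\omega_i\ne\omega_i'\}\big].$$
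The regular set is compact, so $\bar\Phi$ is lower semicontinuous and thus measurable. It equals $\Phi$ on the regular set, and it changes by at most $C_1\rho^2$ when one point is replaced. McDiarmid's inequality and a union bound give
$$\max_{\theta\in\mathcal G}|\bar\Phi(\omega_\theta)-E\bar\Phi(\omega_\theta)|=O_p\{\rho^2(n\log n)^{1/2}\}.$$
By (A5), copies of $\omega_\theta$ and $\omega_0$ can be coupled so that the expected number of differing points is at most $Cn|\theta|$. Hence
$$|E\bar\Phi(\omega_\theta)-E\bar\Phi(\omega_0)|\le Cn\rho^2|\theta|.$$
The lemma follows from (S.1). $\square$

**Lemma 3.** *Consider at most $n^C$ vectors $a$ with $|a|_\infty\le1$ and matrices $H$ with $\|H\|\le1$, all depending only on the covariates. Then*
$$\max_a|a^T\varepsilon|=O_p\{(n\log n)^{1/2}\},\qquad \max_H|\varepsilon^TH\varepsilon-\sigma^2\mathrm{tr}H|=O_p(h^{-d/2}\log n).$$

*Proof.* Let $E^*$ denote expectation given the covariates. The first claim follows from (S.2). For the second, put
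$$M=\max_{H,i}\sum_j(|H_{ij}|+|H_{ji}|)|\varepsilon_j|.$$
By (S.2) and (S.1), $E^*M\le2\sigma+C(n\log n)^{1/2}/N\le C$. Since $2\varepsilon_i^2\varepsilon_j^2\le|\varepsilon_i|^3|\varepsilon_j|+|\varepsilon_i||\varepsilon_j|^3$,
$$\sum_{i,j}H_{ij}^2\varepsilon_i^2\varepsilon_j^2\le N^{-1}M\sum_i|\varepsilon_i|^3.$$
Apply (S.3) to the off-diagonal part of the form, and (S.2) with $\xi_i=\varepsilon_i^2$ to the diagonal. By the Cauchy–Schwarz inequality, the conditional mean of the maximum is at most
$$C\log n\,\Big(N^{-1}\sum_iE^*|\varepsilon_i|^3\Big)^{1/2}=O_p(h^{-d/2}\log n).\qquad\square$$

### S4. Proof of Theorem 1

*Step 1: the expansion.* Put $\Delta_\theta=T_\theta(\mu_\theta-\mu_0)$, so that $T_\theta Y=T_\theta\varepsilon+b_\theta-\Delta_\theta$. Squaring gives the identity
$$Q(\theta)-Q(0)=|\Delta_\theta|^2-2\varepsilon^T\widetilde g\theta+\{\Phi(\omega_\theta)-\Phi(\omega_0)\}+V_\theta+2a_\theta^T\varepsilon-2b_\theta^T\Delta_\theta,\tag{S.9}$$
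where
$$L_\theta=T_\theta^TT_\theta-T_0^TT_0,\qquad V_\theta=\varepsilon^TL_\theta\varepsilon-\sigma^2\mathrm{tr}L_\theta,$$
$$a_\theta=T_\theta^Tb_\theta-T_0^Tb_0-(T_\theta^T\Delta_\theta-\widetilde g\theta).$$

The $i$th entry of $\mu_\theta-\mu_0$ is
$$\widetilde G_i^T\theta+\sum_kZ_{ik}\Gamma_k(U_i)^T\theta+O(|\theta|^2).$$
By the argument for (S.4), $T_0$ maps the middle terms to a vector with entries $O(h^s|\theta|)$. Now use (S.5) to replace $T_\theta$ by $T_0$, and apply (S.6). This gives $|\Delta_\theta|_\infty\le C|\theta|$ and
$$|\Delta_\theta-\widetilde g\theta|_\infty+|T_\theta^T\Delta_\theta-\widetilde g\theta|_\infty\le C(\rho|\theta|+|\theta|^2/h).\tag{S.10}$$

Lemma 2 bounds the term in braces in (S.9). The last three terms satisfy the following bounds, uniformly on $\mathcal G$.

1. By (S.5), $\|L_\theta\|\le C|\theta|/h$. Lemma 3 gives $V_\theta=O_p(h^{-d/2-1}\log n)|\theta|$. This is $o_p(n^{1/2}|\theta|)$ because (A3) implies $\delta<1/(d+2)$. The restriction $\delta<1/3$ for $d=1$ is used only here.
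2. By (S.5) and (S.10), $|a_\theta|_\infty\le C\{(h+\rho)|\theta|+|\theta|^2/h\}$. Lemma 3 and (S.1) give $a_\theta^T\varepsilon=o_p(n^{1/2}|\theta|+n|\theta|^2)$.
3. Replace $b_\theta$ by $b_0$ using (S.5), and then $\Delta_\theta$ by $\widetilde g\theta$ using (S.10). With (S.6), this gives $|b_\theta^T\Delta_\theta|\le Cn(\rho^2|\theta|+h^{s-1}|\theta|^2)=o(n^{1/2}|\theta|+n|\theta|^2)$.

Therefore
$$Q(\theta)-Q(0)=|\Delta_\theta|^2-2\varepsilon^T\widetilde g\theta+o_p(1+n|\theta|^2)\tag{S.11}$$
uniformly on $\mathcal G$. By (S.5), $Q(\theta)$ and the two leading terms have Lipschitz constants $O_p(n/h)=o_p(n^2)$. So (S.11) holds uniformly on $\Theta_n$.

*Step 2: several responses.* The smoother does not depend on the response. Moreover, Step 1 used neither the positive definiteness in (A4) nor the displayed inequality in (A6)(b). Thus (S.11) applies to $v^Ty$ for every fixed $v\in\mathbb R^r$. Finitely many matrices $vv^T$ span the symmetric matrices, and $Q_W$ is linear in $W$. Hence
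$$Q_{\widehat W}(\theta)-Q_{\widehat W}(0)=\sum_i\Delta_{\theta i}^TW\Delta_{\theta i}-2\theta^T\sum_i\widetilde G_iW\varepsilon_i+o_p(1+n|\theta|^2),\tag{S.12}$$
where now $\Delta_{\theta i}\in\mathbb R^r$. Replacing $\widehat W$ by $W$ on the right costs only $o_p(n|\theta|^2+n^{1/2}|\theta|)$.

*Step 3: the rate.* We claim that, with probability tending to one, $\sum_i|\Delta_{\theta i}|^2\ge cn|\theta|^2$ on $\mathcal G$. Under (A6)(a), this follows from (S.10), (A4) and the law of large numbers.

Under (A6)(b), for $\theta\ne0$ take the bounded variable
$$\xi_\theta=\sum_k\{m_k(U_\theta)-m_k(U)\}Z_k/|\theta|.$$
By (S.7) and (S.8),
$$\Delta_{\theta i}/|\theta|=\xi_{\theta i}-\sum_kF_{\theta k}(U_{\theta i})Z_{ik}+O(\rho)$$
for nonrandom, uniformly bounded functions $F_{\theta k}$. The leading terms are bounded, independent and identically distributed. Their second moment is at least $c$ by (A6)(b). Bernstein's inequality and a union bound prove the claim.

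By Lipschitz continuity, the claim extends to $\Theta_n$ up to an additive $o(1)$. Since $\widehat\theta$ is a minimizer, (S.12) gives
$$0\ge cn|\widehat\theta|^2-O_p(1)\,n^{1/2}|\widehat\theta|-o_p(1+n|\widehat\theta|^2).$$
Thus $\widehat\theta=O_p(n^{-1/2})$.

*Step 4: the limit.* Let $\theta^*=A_W^{-1}n^{-1}\sum_i\widetilde G_iW\varepsilon_i$. It is $O_p(n^{-1/2})$, so it lies in $\Theta_n$ with probability tending to one. For any random $\theta=O_p(n^{-1/2})$ in $\Theta_n$, (S.10) and (S.12) give
$$Q_{\widehat W}(\theta)-Q_{\widehat W}(0)=n(\theta-\theta^*)^TA_W(\theta-\theta^*)-n\theta^{*T}A_W\theta^*+o_p(1).$$
Comparing the values at $\widehat\theta$ and $\theta^*$ shows that $n^{1/2}(\widehat\theta-\theta^*)=o_p(1)$. The central limit theorem gives the stated limit.

Finally, (2.2) gives $\Gamma_k(U)=m_k^{(1)}(U)^T\otimes E(x_{-d}\mid U)$. Then
$$\widetilde G=\sum_km_k^{(1)}(U)^TZ_k\otimes\{x_{-d}-E(x_{-d}\mid U)\},$$
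which is the expression used by FZM. $\square$

### S5. Proof of Theorem 2

(i) The index $U_\theta=X_1+\theta X_2$ is supported on an interval, where its density takes only the values $1/2$ and $1$. Also $E(Z^2\mid U_\theta)\ge1/5$, and the total variation distance in (A5) is at most $|\theta|$. We have $G=ZX_2$ and $\Gamma_1=4/5$. With $W=1$,
$$A_W=B_W=E\{Z(X_2-4/5)^2\}=\tfrac1{10}\cdot\tfrac{16}{25}+\tfrac4{10}\cdot\tfrac1{25}=\tfrac2{25}.$$
With probability at least $1/2$, $U_\theta$ lies in $[0,1]\cap[\theta,1+\theta]$. Given such a value of $U_\theta$, the pair $(X_2,Z)$ has its marginal law. Since $U=U_\theta-\theta X_2$, it follows that $E[Z\{U-F(U_\theta)\}^2]\ge\theta^2/25$ for every $F$. So (A6)(b) holds, and Theorem 1 applies.

(ii) Put $t=n^{-1/2}\log^2n=o(h)$, and include $t$ in $\mathcal G$. Let $\kappa=(nh^3)^{-1/2}$, which grows as a power of $n$. All the bounds in Step 1 remain valid, except that $V_\theta$ is no longer negligible. Uniformly on $\mathcal G$,
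$$Q(\theta)-Q(0)=V_\theta+O_p(1+n\theta^2),\qquad V_\theta=O_p(\kappa\log n)\,n^{1/2}|\theta|.$$
Suppose that $n^{1/2}\widehat\theta=O_p(1)$. Passing to the nearest grid point gives $Q(\widehat\theta)-Q(0)=O_p(\kappa\log n)$. We show that $Q(t)$ is smaller than this with probability bounded away from zero.

Since $m$ is linear, $b_\theta=0$, and so $L_t\mu_0=-T_t^T\Delta_t$. Also $L_t$ annihilates $(Z_j)_{j\le n}$, because $T_t$ and $T_0$ do. By (S.10), uniformly in $i$,
$$\sum_jL_{t,ij}Z_j(U_j-U_i)=-t\{\widetilde G_i+o(1)\}.$$
The sum has $O(N)$ nonzero terms, and each has $|U_j-U_i|\le Ch$. Apply the Cauchy–Schwarz inequality and sum over $i$. With probability tending to one,
$$\sum_{i,j}L_{t,ij}^2\ge\frac{cnt^2}{Nh^2}=c\kappa^2\log^4n.$$

Given the covariates, $V_t$ is a centered Gaussian quadratic form with variance $v=2\sum_{i,j}L_{t,ij}^2$ and fourth moment at most $15v^2$. By Hölder's inequality, its negative part has mean at least $(v/60)^{1/2}$. The Paley–Zygmund inequality then gives $V_t\le-c\kappa\log^2n$ with probability bounded away from zero. Since $Q(t)-Q(0)=V_t+O_p(\log^4n)$, this contradicts $Q(\widehat\theta)\le Q(t)$. $\square$

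## REFERENCES

Combes, R. (2015). "An extension of McDiarmid's inequality." arXiv:1511.05240.

de la Peña, V.H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

Fan, G., Zhu, L., and Ma, S. (2019). "Nonlinear interaction detection through model-based sufficient dimension reduction." *Statistica Sinica*, **29**, 917–937. Accepted manuscript SS-2017-0206.R2.

Härdle, W., Hall, P., and Ichimura, H. (1993). "Optimal smoothing in single-index models." *Annals of Statistics*, **21**, 157–178.

Ichimura, H. (1993). "Semiparametric least squares (SLS) and weighted SLS estimation of single-index models." *Journal of Econometrics*, **58**, 71–120.

Lu, Z., Tjøstheim, D., and Yao, Q. (2007). "Adaptive varying-coefficient linear models for stochastic processes: asymptotic theory." *Statistica Sinica*, **17**, 177–197.

Ma, S. and Song, P.X.K. (2015). "Varying index coefficient models." *Journal of the American Statistical Association*, **110**, 341–356.

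McDiarmid, C. (1989). "On the method of bounded differences." In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

McShane, E.J. (1934). "Extension of range of functions." *Bulletin of the American Mathematical Society*, **40**, 837–842.

Sherman, R.P. (1993). "The limiting distribution of the maximum rank correlation estimator." *Econometrica*, **61**, 123–137.

Xia, Y. and Li, W.K. (1999). "On single-index coefficient regression models." *Journal of the American Statistical Association*, **94**, 1275–1285.

Xue, L. and Wang, Q. (2012). "Empirical likelihood for single-index varying-coefficient models." *Bernoulli*, **18**, 836–856.
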